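\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Error Floor in Estimating the Quadratic Indirect Rate-Distortion Function with Sub-Gaussian Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu, Sun and Zhang estimate the indirect rate-distortion function (iRDF) from data by learning the reduced distortion measure, and check the result against the direct rate-distortion function of the source. We ask whether their consistency guarantee can be made uniform, and how loose their benchmark can be. We consider squared error with unrestricted reproductions in $\RR^q$. If the posterior of the source is $\sigma^2$-sub-Gaussian, then at a rate of $R$ nats the indirect distortion exceeds the direct one by at most $\frac52\sigma^2R$, whatever the dimension and the power of the source. The constant cannot be lowered below $2$. For bounded sources with such posteriors, given $r$ labels per observation and $q\ge 4R+32r$, the minimax error in estimating the indirect distortion is of order exactly $\sigma^2R/r$ as the number of observations tends to infinity. For $r=1$ this floor lies between $\sigma^2R(1-R/q)$ and $\frac54\sigma^2R$. The upper bounds come from an estimator that performs no regression. For a source observed in white Gaussian noise of variance $\sigma^2$, the largest gap between the two curves, over all dimensions and all sources of finite power, lies between $4\sigma^2R$ and $5\sigma^2R$.
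\end{abstract}

\section{Introduction}
In indirect source coding \cite{DT,WZ}, an encoder sees an observation $X$ and must enable a decoder to reproduce a hidden source $S$. The best trade-off between rate and distortion is the indirect rate-distortion function (iRDF). It depends on the \textit{backward} channel $P_{S|X}$ through the reduced distortion measure $\bar d(x,y)=E[d(S,y)|X=x]$. We write $D(R)$ for its inverse, and $D_S(R)$ for the distortion achievable at rate $R$ when the encoder sees $S$ itself.

The direct curve can be estimated from samples of $S$ \cite{HK,Lei}. For the indirect curve, Yu, Sun and Zhang \cite{YSZ} point out that the backward channel is hard to estimate or to sample in high dimension. Their algorithm, NEIRD, learns $\bar d$ by least squares instead. They state a consistency theorem for each fixed joint distribution, with no regularity imposed on the map $x\mapsto P_{S|X=x}$. On MNIST they compare the output with the data processing bound $D(R)\ge D_S(R)$ and find the two very close. This raises two questions. What accuracy can be guaranteed uniformly when the backward channel has no regularity, even if it can be sampled several times? And how far can $D(R)$ be from the benchmark $D_S(R)$, which needs no regression at all?

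Earlier work gives partial answers to the second question. For squared error, Wolf and Ziv \cite{WZ} split $D(R)$ into the minimum mean-squared error (MMSE) and the distortion incurred in compressing $E[S|X]$. Bounds in terms of power and entropy power appear in \cite{EG,GS}. The loss from compressing $X$ directly is studied for Gaussian vectors in \cite{Song}, and nearly deterministic labels under logarithmic loss are treated in \cite{KTV}. For a general source with $\sigma^2$-sub-Gaussian posterior, standard arguments bound $D(R)-D_S(R)$ by either of
\begin{equation}\label{eq:old}
2\,\mathrm{mmse}+2\sqrt{\mathrm{mmse}\cdot D_S(R)},\qquad 2\sqrt{2\sigma^2R\,E|S|^2}.
\end{equation}
The first follows from \cite{WZ} and the triangle inequality, and the second from the information inequality of \cite{RZ,XR}. Both are of first order in $\sigma$. The first grows with the dimension $q$, since the MMSE can equal $q\sigma^2$, and the second grows with the power of the source.

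In this work, we show that for squared error on $\RR^q$ and sub-Gaussian posteriors the gap is at most $\frac52\sigma^2R$ (Theorem~\ref{thm:gap}). We know of no earlier bound for general sources that is free of both dimension and power. The main step is a property of optimal test channels: their conditional variance is controlled by their rate and slope (Proposition~\ref{prop:var}).

We then answer the first question for bounded sources with such posteriors. With $r$ labels per observation and $q\ge4R+32r$, every estimator has worst-case error at least $\sigma^2R/(96r)$, however many observations it receives. Averaging the labels and computing a direct curve asymptotically achieves $5\sigma^2R/(4r)$ (Theorem~\ref{thm:minimax}). Finally, we treat arbitrary sources observed in Gaussian noise, and construct sources whose gap is nearly twice the largest gap of any Gaussian source (Theorem~\ref{thm:awgn}). The exact constants are not determined.

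\section{Problem Formulation}
Throughout, $S\in\RR^q$ has $E|S|^2<\infty$, the observation $X$ takes values in a standard Borel space, $\mathcal Y=\RR^q$, and $d(s,y)=|s-y|^2$. Logarithms are natural and $R>0$. For square-integrable random vectors define
\begin{align*}
\Gamma(U,Y)&=2E\ip UY-E|Y|^2=E|U|^2-E|U-Y|^2,\\
\En_U(R)&=\sup\{\Gamma(U,Y):I(U;Y)\le R\},\\
\Phi_U(\theta)&=\sup\{\Gamma(U,Y)-2\theta I(U;Y)\},\qquad\theta>0,
\end{align*}
where the suprema are over $P_{Y|U}$. A maximizer in the last line is called \textit{$\theta$-optimal for $U$}. The slope parameter of \cite{YSZ} is $\lambda=1/(2\theta)$. With $V=E[S|X]$, the decomposition of \cite{WZ} reads
\begin{equation}\label{eq:WZ}
D(R)=E|S|^2-\En_V(R),\quad D_S(R)=E|S|^2-\En_S(R).
\end{equation}

We use three standard facts. First, $\En_U$ is concave and non-decreasing, so $\En_U(R)=\inf_{\theta>0}[\Phi_U(\theta)+2\theta R]$. Hence, if $c\ge0$ and $\Phi_U(\theta+c)\le\Phi_{U'}(\theta)$ for all $\theta>0$, then
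\begin{equation}\label{eq:shift}
\En_U(R)\le\En_{U'}(R)+2cR.
\end{equation}

Second, $\En_U(R)^{1/2}$ is the supremum of the $L^2$ norm of $E[U|Y]$ over $I(U;Y)\le R$. Given a coupling of $U$ and $U'$, forming the chain $U'\leftrightarrow U\leftrightarrow Y$ and using data processing gives
\begin{gather}
|\En_U(R)^{1/2}-\En_{U'}(R)^{1/2}|\le W_2(P_U,P_{U'}),\label{eq:W2}\\
E[U'|U]=U\ \Longrightarrow\ \En_U(R)\le\En_{U'}(R),\label{eq:dpi}
\end{gather}
where $W_2$ is the quadratic Wasserstein distance. By \eqref{eq:WZ}, the benchmark $D(R)\ge D_S(R)$ is a case of \eqref{eq:dpi}.

Third, call $\xi$ \textit{$\alpha$-sub-Gaussian given $A$} if $E[e^{\ip u\xi}|A]\le e^{\alpha|u|^2/2}$ for all $u\in\RR^q$. This forces $E[\xi|A]=0$. For such $\xi$, any random variable $C$, any square-integrable $g=g(A,C)$ and any $t>0$,
\begin{equation}\label{eq:DV}
2E\ip\xi g\le2t\,I(\xi;C|A)+\frac\alpha t\,E|g|^2 .
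\end{equation}
To see this, apply the Donsker--Varadhan inequality to $P_{\xi|A,C}$ and $P_{\xi|A}$ with the test function $\ip\cdot{g/t}$, and average \cite{RZ,XR}. In particular, $\En_U(R)\le2\alpha R$ when $U$ is $\alpha$-sub-Gaussian.

We say that the \textit{posterior is $\sigma^2$-sub-Gaussian} if $S-V$ is $\sigma^2$-sub-Gaussian given $X$. This places no restriction on how $V$ depends on $X$. It holds in the Gaussian model $S=HX+W$ of \cite{YSZ}, with $\sigma^2$ the largest eigenvalue of the covariance of $W$.

For the estimation problem, fix $B\ge\sigma\sqrt q$. Let $\mathcal P$ be the set of joint distributions with $X\in[0,1]$, $|S|\le B$, and $\sigma^2$-sub-Gaussian posterior. The dataset consists of i.i.d.\ observations $X_1,\dots,X_n$, where each $X_i$ comes with $r$ labels $S_{i1},\dots,S_{ir}$ drawn independently from $P_{S|X=X_i}$. The case $r=1$ is the dataset of \cite{YSZ}, and $r>1$ models access to an exact posterior sampler. The minimax error is
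\[
\Mm_{n,r}=\inf_{\widehat D}\sup_{P\in\mathcal P}E\,|\widehat D-D(R)|,
\]
where the infimum is over all estimators.

\section{Gap to the Direct Curve and Minimax Analysis}
We first bound the randomness of an optimal test channel, then deduce the bound on $D(R)-D_S(R)$, and finally determine the order of $\Mm_{n,r}$ for large $n$.

\subsection{Conditional Variance of an Optimal Test Channel}
Write $v(U,Y)=E|Y-E[Y|U]|^2$. If this quantity were large, a second output of the channel would improve the reproduction by more than its rate is worth. The next proposition refines that observation by running the channel back and forth.

\begin{prop}\label{prop:var}
If $E|U|^2<\infty$ and $Y$ is $\theta$-optimal for $U$, then
\begin{equation}\label{eq:var}
v(U,Y)\le\tfrac52\,\theta\,I(U;Y).
\end{equation}
\end{prop}
\begin{proof}
We start from the usual optimality conditions \cite{Cs,Rose}. Let $Q=P_Y$, $k_y(u)=e^{-|u-y|^2/(2\theta)}$ and $Z(u)=\int k_y(u)\,Q(dy)$. By the Gibbs variational formula,
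\begin{equation}\label{eq:gibbs}
P_{Y|U=u}(dy)=k_y(u)\,Q(dy)/Z(u),
\end{equation}
and $Q$ maximizes $E\log Z(U)$ among probability measures. Replace $Q$ by $(1-\epsilon)Q+\epsilon\delta_y$ and let $\epsilon\downarrow0$. Monotone convergence of the difference quotients gives $E[k_y(U)/Z(U)]\le1$ for every $y\in\RR^q$. The law of $U$ given $Y=y$ has density $k_y/Z$ with respect to $P_U$. Completing the square, we get for every $w\in\RR^q$
\[
E[e^{\ip w{U-y}}|Y=y]=e^{\theta|w|^2/2}\,E\frac{k_{y+\theta w}(U)}{Z(U)}\le e^{\theta|w|^2/2}.
\]
So $U-Y$ is $\theta$-sub-Gaussian given $Y$, and $Y=E[U|Y]$.

Let $Af=E[f(U)|Y]$ for $f\in L^2(P_U;\RR^q)$, and let $T=A^*A$. Then $T$ is self-adjoint with spectrum in $[0,1]$. Let $\iota(u)=u$, and let $\mu$ be the spectral measure of $T$ at $\iota$. Since $A\iota=Y$ and $T\iota=E[Y|U]$,
\begin{equation}\label{eq:spec}
v(U,Y)=\|A\iota\|^2-\|T\iota\|^2=\int\tau(1-\tau)\,\mu(d\tau).
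\end{equation}

Consider the Markov chain $Y_0,U_1,Y_1,U_2,Y_2,U_3,Y_3$ in which every adjacent pair has law $P_{U,Y}$. Put
\[
I_j=I(U_j;Y_0|Y_j)=I(U_j;Y_0)-I(Y_j;Y_0).
\]
Because $I(U_{j+1};Y_0)\le I(Y_j;Y_0)$, we have
\begin{equation}\label{eq:tel}
I_1+I_2+I_3\le I(U_1;Y_0)=I(U;Y).
\end{equation}
For $f\in L^2(P_U;\RR^q)$, the conditional means of $(Af)(Y_0)$ given $U_j$ and given $Y_j$ are $T^jf$ and $AT^jf$, respectively. Hence $g=(Af)(Y_0)-(AT^jf)(Y_j)$ satisfies
\begin{align*}
E\ip{U_j-Y_j}g&=\ip\iota{T^j(1-T)f},\\
E|g|^2&=\ip f{T(1-T^{2j})f}.
\end{align*}
Let $s_m(\tau)=1+\tau+\dots+\tau^{m-1}$, and choose $f=T^{j-1}s_{2j}(T)^{-1}\iota$. Both right-hand sides then equal the integral in the next display. Applying \eqref{eq:DV} with $\alpha=t=\theta$ gives
\begin{equation}\label{eq:Ij}
2\theta I_j\ge\int\tau(1-\tau)\,\frac{\tau^{2j-2}}{s_{2j}(\tau)}\,\mu(d\tau).
\end{equation}
On $[0,1]$ we have $s_6\le5s_4$, and therefore
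\[
\frac1{s_2}+\frac{\tau^2}{s_4}+\frac{\tau^4}{s_6}
=\frac45+\frac{(1-\tau)^4-\tau^4}{5s_4}+\frac{\tau^4}{s_6}\ge\frac45 .
\]
Summing \eqref{eq:Ij} over $j=1,2,3$ and using \eqref{eq:spec} and \eqref{eq:tel}, we obtain $2\theta I(U;Y)\ge\frac45v(U,Y)$.
\end{proof}

For a scalar Gaussian source, $v=\theta(1-e^{-2I})$. So the constant in \eqref{eq:var} cannot be lowered below $2$.

\subsection{Sub-Gaussian Posteriors}
Posterior noise will turn out to act like a partial refund of the conditional variance. For $\eta<1$ and $t>0$, let
\begin{equation}\label{eq:Psi}
\Psi(\eta,t)=\sup_{P_{Y|V}}\{\Gamma(V,Y)+\eta\,v(V,Y)-2t\,I(V;Y)\}.
\end{equation}
A variance term of this kind is used in $Q$-aggregation \cite{DRZ}. Averaging $m$ conditionally independent copies of $Y$, as in Maurey's argument \cite{Pis}, shows that $\Psi(1-1/m,m\theta)\le\Phi_V(\theta)$ for positive integers $m$. Proposition~\ref{prop:var} supplies a substitute for a fractional number of copies.

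\begin{prop}\label{prop:frac}
Let $E|V|^2<\infty$, $\theta>0$, $s\ge0$ and $t_s=\theta+\frac54s$. Then $\Psi(s/t_s,t_s)\le\Phi_V(\theta)$.
\end{prop}
\begin{proof}
Let $b=E[Y|V]$. The objective in \eqref{eq:Psi} equals
\[
E|V|^2-E|V-b|^2-(1-\eta)\,v(V,Y)-2tI(V;Y),
\]
so $0\le\Psi\le E|V|^2$. As a finite supremum of affine functions on an open convex set, $\Psi$ is continuous.

Now fix $\eta\in[0,1)$ and $t>0$. The objective also equals
\[
E|V|^2-(1-\eta)E|V-Y|^2-\eta E|V-b|^2-2tI(V;Y).
\]
Along a maximizing sequence $E|Y|^2$ is bounded, so a subsequence of the joint laws converges weakly. The three subtracted terms are lower semicontinuous along it. For the middle term, this holds because $E|V-b|^2$ is the supremum of $E[2\ip{V-Y}{g(V)}-|g(V)|^2]$ over bounded continuous $g$, and $Y$ is uniformly integrable. So a maximizer $Y$ exists.

We claim that $Y$ is an optimal test channel for the modified source $\widetilde V=(V-\eta b)/(1-\eta)$. For any channel $P_{Y'|V}$, let $b'=E[Y'|V]$ and
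\[
J(Y')=(1-\eta)\,\Gamma(\widetilde V,Y')-2t\,I(V;Y').
\]
Mix the channel of $Y'$ into that of $Y$ with weight $\epsilon$. Since $v(V,Y)=E|Y|^2-E|b|^2$ and mutual information is convex in the channel, the objective in \eqref{eq:Psi} increases by at least
\[
\epsilon\,[J(Y')-J(Y)]-\eta\,\epsilon^2E|b'-b|^2 .
\]
Hence $Y$ maximizes $J$. Replacing $P_{Y|V}$ by $P_{Y|\widetilde V}$ increases $J$ by $2tI(V;Y|\widetilde V)$, so this information is zero. It follows that $Y$ is $t/(1-\eta)$-optimal for $\widetilde V$, with $v(\widetilde V,Y)=v(V,Y)$ and $I(\widetilde V;Y)=I(V;Y)$. Proposition~\ref{prop:var} gives
\begin{equation}\label{eq:vtilde}
v(V,Y)\le\frac52\,\frac t{1-\eta}\,I(V;Y).
\end{equation}

Let $\psi(s)=\Psi(s/t_s,t_s)$. Fix $s>0$ and a corresponding maximizer $Y$. Let $\ell(s')$ be the objective at this $Y$ with parameters $(s'/t_{s'},t_{s'})$. Then $\psi\ge\ell$, with equality at $s$, and
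\[
\ell'(s)=\frac\theta{t_s^2}\,v(V,Y)-\frac52\,I(V;Y)\le0 .
\]
The inequality follows from \eqref{eq:vtilde}, since here $t/(1-\eta)=t_s^2/(t_s-s)\le t_s^2/\theta$. Thus the upper left Dini derivative of the continuous function $\psi$ is nowhere positive. So $\psi$ is non-increasing, and $\psi(s)\le\psi(0)=\Phi_V(\theta)$.
\end{proof}

\begin{thm}\label{thm:gap}
If $E|S|^2<\infty$ and the posterior is $\sigma^2$-sub-Gaussian, then for every $q$ and $R$,
\begin{equation}\label{eq:gap}
0\le D(R)-D_S(R)=\En_S(R)-\En_V(R)\le\tfrac52\,\sigma^2R .
\end{equation}
For each $\sigma$ and $R$, no constant smaller than $2$ can replace $\frac52$ in all dimensions.
\end{thm}
\begin{proof}
The equality and the lower bound are \eqref{eq:WZ} and \eqref{eq:dpi}. Fix $\theta>0$, and let $t=\theta+\frac54\sigma^2$ and $\xi=S-V$. Then $\xi$ is $\sigma^2$-sub-Gaussian given $V$. Take any channel $P_{Y|S}$ of finite rate, and form the chain $V\leftrightarrow S\leftrightarrow Y$. The chain rule gives
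\[
I(S;Y)=I(V;Y)+I(\xi;Y|V).
\]
By \eqref{eq:DV} with $g=Y-E[Y|V]$,
\[
2E\ip\xi Y\le2t\,I(\xi;Y|V)+\frac{\sigma^2}t\,v(V,Y).
\]
Since $\Gamma(S,Y)=\Gamma(V,Y)+2E\ip\xi Y$, these two displays yield
\[
\Gamma(S,Y)-2tI(S;Y)\le\Psi(\sigma^2/t,t)\le\Phi_V(\theta),
\]
where the last step is Proposition~\ref{prop:frac}. So $\Phi_S(\theta+\frac54\sigma^2)\le\Phi_V(\theta)$, and \eqref{eq:shift} gives the upper bound.

For the last claim, let $X$ be white Gaussian and $S=X+W$, with $W\sim\mathcal N(0,\sigma^2\mathbf I_q)$ independent of $X$. The gap is $q\sigma^2(1-e^{-2R/q})$, which tends to $2\sigma^2R$ as $q\to\infty$.
\end{proof}

Two effects account for the improvement over \eqref{eq:old}. The rate that a direct encoder spends on $\xi$ is saved by the indirect encoder. Moreover, $\xi$ correlates only with the part of $Y$ that is random given $V$, and that part is controlled by the rate.

\subsection{Minimax Analysis}
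The upper bound below applies Theorem~\ref{thm:gap} to averaged labels. The lower bound uses random posteriors on a fine partition, as in \cite{ADG}, and moment matching for grouped samples, as in \cite{TKV}. What is needed in addition is a pair of moment-matched models whose curves differ by order $\sigma^2R/r$. We build it from a linear code.

\begin{thm}\label{thm:minimax}
For all $q$, $r$ and $R$,
\begin{equation}\label{eq:up}
\limsup_{n\to\infty}\Mm_{n,r}\le\frac{5\sigma^2R}{4r}.
\end{equation}
For every $n$,
\begin{align}
\Mm_{n,1}&\ge\sigma^2R\,(1-R/q),\label{eq:low1}\\
\Mm_{n,r}&\ge\frac{\sigma^2R}{96\,r}\qquad\text{if }q\ge4R+32r.\label{eq:lowr}
\end{align}
\end{thm}
\begin{proof}
\textit{1) Upper bound.} Let $\bar S$ be the average of the $r$ labels of one observation. Then $\bar S-V$ is $(\sigma^2/r)$-sub-Gaussian given $X$. By Theorem~\ref{thm:gap},
\[
0\le\En_{\bar S}(R)-\En_V(R)\le5\sigma^2R/(2r).
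\]
Let $\widehat U$ have the empirical law of $\bar S_1,\dots,\bar S_n$, and set
\begin{equation}\label{eq:est}
\widehat D=\frac1{nr}\sum_{i,j}|S_{ij}|^2-\En_{\widehat U}(R)+\frac{5\sigma^2R}{4r}.
\end{equation}
By \eqref{eq:WZ} and \eqref{eq:W2},
\[
E|\widehat D-D(R)|\le\frac{5\sigma^2R}{4r}+\frac{B^2}{\sqrt n}+2B\,E\,W_2(P_{\widehat U},P_{\bar S}).
\]
The last term tends to zero uniformly over laws on the ball of radius $B$, as one sees by partitioning the ball into finitely many small cells. This proves \eqref{eq:up}.

\textit{2) Reduction for the lower bounds.} Let $\{\pi_z\}$ be a finite family of laws on the ball of radius $B$, each $\sigma^2$-sub-Gaussian about its mean. Let $\nu_0,\nu_1$ be laws of $z$ such that
\begin{equation}\label{eq:match}
\int\pi_z^{\otimes r}\,\nu_0(dz)=\int\pi_z^{\otimes r}\,\nu_1(dz).
\end{equation}
Let $D_i$ be the value of $D(R)$ when the observation is $z\sim\nu_i$ and $S\sim\pi_z$. We claim that
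\begin{equation}\label{eq:two}
\Mm_{n,r}\ge|D_0-D_1|/2 .
\end{equation}
Take $X$ uniform on $[0,1]$, and cut $[0,1]$ into $M$ equal intervals. Under prior $i$, each interval independently receives an index $z\sim\nu_i$ and uses $\pi_z$ as its posterior. Every resulting distribution is in $\mathcal P$. As $M\to\infty$, its value of $D(R)$ converges to $D_i$ in mean, by the law of large numbers and \eqref{eq:W2}. With probability at least $1-n^2/M$, the observations fall in distinct intervals. On that event, by \eqref{eq:match}, the dataset has the same law under both priors. So the two Bayes risks of any estimator sum to at least $|D_0-D_1|-o(1)$, which proves \eqref{eq:two}.

\textit{3) One label.} Under $\nu_0$, let the posterior always be uniform on $\{\pm\sigma\}^q$. Under $\nu_1$, let it be a point mass at a uniformly chosen vertex. Then \eqref{eq:match} holds for $r=1$, and $D_0=q\sigma^2$. Also $D_1\le q\sigma^2e^{-2R/q}$, because the Gaussian is the hardest source of a given variance. The inequality $1-e^{-x}\ge x-x^2/2$ now gives \eqref{eq:low1}.

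\textit{4) Several labels.} Let $N=32r$. For $z,s\in\{\pm1\}^N$, put
\[
p_z(s)=2^{-N-1}\bigl(1+\ip zs/\sqrt N\bigr)^2 .
\]
Expanding the square shows that $p_z$ is a probability distribution with mean $z/\sqrt N$. We check that it is $3$-sub-Gaussian about this mean. Under the law on $\{\pm1\}^N$ proportional to $e^{\ip us}$, the variable $\ip zs/\sqrt N$ has variance at most $1$ and mean $\beta=N^{-1/2}\sum_iz_i\tanh u_i$. Hence
\begin{align*}
\sum_sp_z(s)e^{\ip us}&\le\Bigl(1+\beta+\frac{\beta^2}2\Bigr)\prod_i\cosh u_i\\
&\le\exp\Bigl(\beta+\frac{\beta^2}2+\frac{|u|^2}2\Bigr).
\end{align*}
We have $\beta^2\le|u|^2$. Since $|x-\tanh x|\le x^2/2$, we also have $\beta\le\ip uz/\sqrt N+|u|^2/2$. The exponent is therefore at most $\ip uz/\sqrt N+\frac32|u|^2$, as required.

Next we use the standard passage from linear codes to bounded independence \cite{ABI}. Let $L=\sum_{i\le2r-1}\binom{N-1}i$, and let $m$ be the least integer with $2^m>L$. Choose $h_1,\dots,h_N\in\mathbb F_2^m$ greedily, each different from all sums of at most $2r-1$ earlier ones. Any $2r$ of them are then linearly independent. Let $\rho_1$ be the law of $((-1)^{\omega\cdot h_i})_{i\le N}$ with $\omega$ uniform on $\mathbb F_2^m$, and let $\rho_0$ be uniform on $\{\pm1\}^N$. These laws have the same moments up to degree $2r$. The entropy of $\rho_1$ is at most $N/4$, because
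\[
2^m\le2L\le\sum_{i\le2r}\binom Ni\le e^{Nh_b(1/16)}\le e^{N/4},
\]
where $h_b$ is the binary entropy and $h_b(1/16)<0.234$.

Let $a=\sigma/\sqrt3$ and $k=\lceil4R/N\rceil$, so that $kN\le q$. Let $z=(z^1,\dots,z^k)$ and $\nu_i=\rho_i^{\otimes k}$. Let $\pi_z$ be the law of $a(s^1,\dots,s^k)$, padded with zeros, where the $s^j\sim p_{z^j}$ are independent. Each $\pi_z$ is $\sigma^2$-sub-Gaussian about its mean and is supported in the ball of radius $B$. Each value of $\pi_z^{\otimes r}$ is a polynomial of degree at most $2r$ in every block $z^j$. So \eqref{eq:match} holds.

In both models $E|S|^2=a^2kN$ and $V=az/\sqrt N$. Under $\nu_0$, the vector $V$ is $(a^2/N)$-sub-Gaussian, so $\En_V(R)\le2a^2R/N$. Under $\nu_1$, use an independent coin to set $Y=V$ with probability $4R/(kN)$, and $Y=0$ otherwise. Since $H(V)\le kN/4$, this channel has rate at most $R$. Since $|V|^2=ka^2$, it shows that $\En_V(R)\ge4a^2R/N$. Thus
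\[
D_0-D_1\ge\frac{2a^2R}N=\frac{\sigma^2R}{48r},
\]
and \eqref{eq:two} gives \eqref{eq:lowr}.
\end{proof}

Theorem~\ref{thm:minimax} is compatible with consistency for each fixed distribution, but it rules out uniform consistency over $\mathcal P$ in the stated dimensions, for NEIRD and for every other method. When $r=1$, the estimator \eqref{eq:est} never looks at the observations. Yet as $n$ and then $q$ tend to infinity, its worst-case error is within a factor $5/4$ of the best possible. The theorem also prices posterior sampling. In high dimension, order $\sigma^2R/\delta$ samples per observation are necessary and sufficient for a limiting error $\delta\le\sigma^2R$. By contrast, $\bar S$ may need $q\sigma^2/\delta$ samples to approximate $V$ with mean-squared error $\delta$.

\section{Further Models and Examples}
We now move the noise assumption from the backward channel to the forward channel, and then show that two hypotheses of Theorem~\ref{thm:gap} cannot be dropped.

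\subsection{Additive Gaussian Noise}
Let $X=S+\sigma G$, where $G\sim\mathcal N(0,\mathbf I_q)$ is independent of $S$. The posterior need not be $\sigma^2$-sub-Gaussian, since it may have distant modes. Let $D_X$ denote the direct curve of $X$. The upper bound below uses Stein's identity in the way Leung and Barron \cite{LB} use it for exponential weights. The example exploits the abrupt change in the MMSE of a code at its decoding threshold \cite{MGS}.

\begin{thm}\label{thm:awgn}
If $E|S|^2<\infty$ and $X=S+\sigma G$, then
\begin{align}
D_X(R)-q\sigma^2&\le D_S(R)\le D(R)\nonumber\\
&\le D_X(R)-q\sigma^2+5\sigma^2R.\label{eq:awgn}
\end{align}
For each $\sigma$ and $R$, the supremum of $D(R)-D_S(R)$ over all dimensions and all such sources lies in $[4\sigma^2R,\,5\sigma^2R]$.
\end{thm}
\begin{proof}
We have $D_X(R)-q\sigma^2=E|S|^2-\En_X(R)$, and \eqref{eq:dpi} gives $\En_V\le\En_S\le\En_X$. For the last inequality in \eqref{eq:awgn}, fix $\theta>0$ and let $t=\theta+\frac52\sigma^2$. Let $Y$ be $t$-optimal for $X$, with $S\leftrightarrow X\leftrightarrow Y$. Such a $Y$ exists by the case $\eta=0$ of the argument in Proposition~\ref{prop:frac}. By \eqref{eq:gibbs}, the map $b(x)=E[Y|X=x]$ is smooth with Jacobian $\mathrm{Cov}(Y|X=x)/t$, which is integrable. Stein's identity and Proposition~\ref{prop:var} give
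\[
E\ip{\sigma G}Y=\sigma^2E\,\mathrm{div}\,b(X)=\frac{\sigma^2}t\,v(X,Y)\le\frac52\sigma^2I(X;Y).
\]
Therefore
\[
\Gamma(V,Y)=\Gamma(S,Y)\ge\Gamma(X,Y)-5\sigma^2I(X;Y).
\]
As $I(V;Y)\le I(X;Y)$, we get $\Phi_V(\theta)\ge\Phi_X(t)$. Now \eqref{eq:shift} completes the proof of \eqref{eq:awgn}.

It remains to approach $4\sigma^2R$. Scaling $S$ and $\sigma$ together preserves the ratio of the gap to $\sigma^2$, so we may take $\sigma<1$ as small as we like. Fix $\epsilon\in(0,1)$, let $a^2=2(1-\epsilon)\log q$, and set
\[
S=a\,e_J+\sqrt{1-\sigma^2}\,G'.
\]
Here $e_J$ is a uniformly chosen standard basis vector and $G'$ is an independent standard Gaussian vector. Suppose $\log q\ge R$. Let $Y=ae_J$ with probability $R/\log q$, and $Y=0$ otherwise. Then $I(S;Y)\le R$, so
\begin{equation}\label{eq:ES}
\En_S(R)\ge a^2R/\log q=2(1-\epsilon)R .
\end{equation}

The observation is $ae_J$ plus standard Gaussian noise. Let $w(X)\in\RR^q$ be the vector of posterior probabilities of $J$. Then
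\[
V=(1-\sigma^2)X+\sigma^2a\,w(X).
\]
We have $E|w(X)|^2=E\,w_J(X)$, and $w_J(X)\le e^{a(X_J-X_j)}$ for every $j$, where subscripts denote coordinates. Choose $\gamma>0$ with $(1+2\gamma)^2(1-\epsilon)<1$. The event $X_J>(1+\gamma)a$ has probability at most $e^{-\gamma^2a^2/2}$. For large $q$, the event $\max_{j\ne J}X_j<(1+2\gamma)a$ has probability at most $\exp(-q^c)$, for some $c>0$. Outside these two events, $w_J(X)\le e^{-\gamma a^2}$. Hence $a^2E|w(X)|^2\to0$ as $q\to\infty$.

The density $\Lambda$ of $X$ with respect to the law of $G$ satisfies $\nabla\log\Lambda=aw$. The Gaussian transport inequality \cite{Tal} and the logarithmic Sobolev inequality \cite{Gross} state that
\[
W_2^2(P_X,P_G)\le2E\log\Lambda(X)\le E|\nabla\log\Lambda(X)|^2 .
\]
So the $W_2$ distance between the laws of $V$ and $(1-\sigma^2)G$ tends to zero. By \eqref{eq:W2}, $\En_V(R)\le2(1-\sigma^2)^2R+o(1)$. Together with \eqref{eq:ES}, this gives
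\[
D(R)-D_S(R)\ge(4\sigma^2-2\sigma^4-2\epsilon)R-o(1).
\]
Divide by $\sigma^2$, and let $q\to\infty$, $\epsilon\to0$ and $\sigma\to0$ in this order.
\end{proof}

For a Gaussian source, the covariances of $S$ and $V$ differ by at most $\sigma^2\mathbf I_q$, and reverse water-filling shows that the gap is at most $2\sigma^2R$. Gaussian sources are therefore not the worst case. Note also that the two ends of \eqref{eq:awgn} depend only on $P_X$ and $\sigma$. In this model, the direct curve of the unlabeled observations already locates $D(R)$ to within $\frac52\sigma^2R$.

\subsection{Role of the Assumptions}
1) A bound on the posterior covariance cannot replace sub-Gaussianity in Theorem~\ref{thm:gap}. Let $X$ be constant and let $S$ be uniform on $\{\pm e_1,\dots,\pm e_q\}$. The posterior covariance is $\mathbf I_q/q$. For $R\le\log(2q)$, revealing $S$ with probability $R/\log(2q)$ shows that the gap is at least $R/\log(2q)$, which is much larger than $R/q$.

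2) The theorem fails for restricted reproduction alphabets. Let $X$ be constant, $S\sim\mathcal N(0,\sigma^2)$ and $\mathcal Y=\{\pm a\}$. At $R=\log2$ the gap is $2aE|S|$, which is unbounded in $a$.

\section{Conclusion}
For squared error and sub-Gaussian posteriors, we have shown that observing a source indirectly costs at most $\frac52\sigma^2$ in distortion per nat. This limits how far the data processing benchmark of \cite{YSZ} can be improved. Together with a construction from linear codes, it identifies $\sigma^2R/r$ as the order of the error floor for data-driven estimation of bounded sources in dimension at least $4R+32r$. The constant in Proposition~\ref{prop:var} remains open between $2$ and $\frac52$. If it equals $2$, the same proofs give the exact dimension-free constants: $2$ in Theorem~\ref{thm:gap}, $4$ in Theorem~\ref{thm:awgn}, and $1$ for the floor with one label.

\end{document}
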